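# Approximate Multi-Swap Local Optima for Euclidean $k$-means in Fixed-Parameter Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-swap local search for $k$-means exchanges up to $t$ centers in one step. Sampling makes its running time linear in the number $n$ of points, but in high dimension the known implementations still pay a factor $k^{\Omega(t)}$. We remove $t$ from the exponent. Call a solution $(t,\epsilon)$-locally optimal if no family of $t$-swaps that remove disjoint sets of centers gains more than an $\epsilon$ fraction of the cost in total, where the saving of each point is counted once. For every Euclidean instance, our randomized algorithm finds such a solution with $k$ centers. If centers are data points, its expected running time is $f(t,\epsilon)\,nd\,k^{O(1)}$, with an absolute constant in the exponent. For centers anywhere in $\mathbb R^d$, it takes additional time $f(t,\epsilon)\,d\,k^{O(1/\epsilon^3)}$. The algorithm does not need to find an improving $t$-swap. It builds one large exchange that looks locally like many of them. Under standard complexity assumptions, no such result holds in general metrics, or for the usual per-swap stopping rule with a given candidate set. The function $f$ is very large, and we do not improve the best worst-case approximation ratio for $k$-means.

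## 1 Introduction

In the $k$-means problem, the input is a set $P$ of $n$ points in $\mathbb R^d$. The task is to choose $k$ centers that minimize the total squared distance from the points to their nearest centers.

Local search repeatedly replaces at most $t$ centers by better ones. Kanungo et al. [20] showed that its approximation ratio tends to 9 as $t$ grows. Methods based on linear programming now reach ratios of $4+\epsilon$ and below [3, 6]. Local optima remain of interest because they adapt to the input. For large constant $t$, they are nearly optimal in fixed dimension [9, 12] and on stable instances [11], although the algorithm is told about neither property.

Much work has gone into making local search fast. Lattanzi and Sohler [21] drew the incoming center from the $k$-means++ distribution [4], and Jiang et al. [18] implemented single swaps in almost linear time. Huang, Feng, Huang, Xu and Wang [16] extended sampling to $t$-swaps. Their algorithm has ratio $50(1+1/t)+\epsilon$ and runs in time $O(ndk^{2t+1}\log(\epsilon^{-1}\log k))$. Beretta et al. [5] obtained a ratio below 10.48 for large $t$ in time $\tilde O(ndk^{2t})$. In fixed dimension, Cohen-Addad [7] accelerated local search by a spatial decomposition.

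Two difficulties remain in high dimension. First, the exponent of $k$ grows with $t$, because all centers of a swap have to be guessed together. Second, the analyses of the sampling algorithms establish a worst-case ratio, but not local optimality against all available swaps. This raises the question of whether the $k^{\Omega(t)}$ factor is inherent in multi-swap local optimality.

### 1.1 Our Contributions

We show that it is not, once the tolerance is imposed on a whole family of swaps (Definition 1). This is the form in which the analysis of [20] uses local optimality.

- We compute a $(t,\epsilon)$-locally optimal solution in time linear in $n$ and $d$, with an exponent of $k$ that does not depend on $t$ (Theorem 1). No assumption is made on the Euclidean instance, and no extra centers are opened.
- We show that the theorem fails for the per-swap stopping rule with a given candidate set, unless W[1] has fixed-parameter algorithms. It also fails in general metrics, under Gap-ETH (Proposition 1).

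| Result | Guarantee | Centers | Running time |
|---|---|---|---|
| [20] | no $t$-swap improves noticeably | finite set $F$ | $(k\lvert F\rvert)^{O(t)}$ swaps per step |
| [16] | ratio $50(1+1/t)+\epsilon$ | $P$ | $\tilde O(ndk^{2t+1})$ |
| [5] | ratio below 10.48 for large $t$ | $P$ | $\tilde O(ndk^{2t})$ |
| This paper | $(t,\epsilon)$-locally optimal | $P$ | $f(t,\epsilon)\,ndk^{O(1)}$ |
| This paper | $(t,\epsilon)$-locally optimal | $\mathbb R^d$ | $f(t,\epsilon)\,d\,(nk^{O(1)}+k^{O(1/\epsilon^3)})$ |

Table 1: Multi-swap algorithms for $k$-means in arbitrary dimension.

The idea is to cut the unknown improving swaps into pieces that can be enumerated, and to recombine pieces from different swaps. A linear program chooses a fractional recombination. If no pair of pieces carries much weight, a hypergraph matching turns it into one large improving exchange. If some pairs are heavy, we record them, and the pieces grow. A swap has bounded size, so its pieces can grow substantially only a bounded number of times.

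Several ingredients come from earlier work. Accepting an improvement from outside the neighborhood is known as permissive local search [13], and large structured improvements are used for set packing [23]. We also use color coding [2] and the rounding of fractional matchings with small codegrees [19, 22]. The argument that growth must pause follows the strong regularity lemma [1].

## 2 Preliminaries

Let $d(p,q)=\|p-q\|^2$, let $d(p,C)=\min_{c\in C}d(p,c)$, and let $\Delta(Q,C)=\sum_{p\in Q}d(p,C)$. Points may have positive weights. Sums over points are then weighted, and $|Q|$ is the total weight. For a function $g$ on points, write $g(Q)=\sum_{p\in Q}g(p)$. We count arithmetic operations at unit cost. The letter $f$ denotes a computable function of $t$ and $\epsilon$, which may change between occurrences. We assume that $1/\epsilon$ is an integer and is at least 4.

Let $F\subseteq\mathbb R^d$ be the set of candidate centers, with $|F|\ge k$. Given a solution $C$, write $\mu(p)=d(p,C)$ and $\Delta=\mu(P)$. Let $P_c$ be the cluster of $c\in C$, and let $P_A=\bigcup_{c\in A}P_c$.

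A *$t$-swap* is a pair $(A,B)$ with $A\subseteq C$, $B\subseteq F$ and $1\le|A|=|B|\le t$. For a given swap, let $\nu(p)=d(p,(C\setminus A)\cup B)$. The swap reduces the cost by $\mathrm{gain}(B)-\mathrm{loss}(A,B)$, where
$$\mathrm{gain}(B)=\Delta-\Delta(P,C\cup B),$$
$$\mathrm{loss}(A,B)=\nu(P)-\Delta(P,C\cup B)=\sum_{p\in P_A}(\nu(p)-\mu(p))_+ .$$

**Definition 1.** *A solution $C$ is $(t,\epsilon)$-locally optimal over $F$ if every family of $t$-swaps $(A_i,B_i)$ with pairwise disjoint sets $A_i$ satisfies*
$$\mathrm{gain}\Big(\bigcup_iB_i\Big)-\sum_i\mathrm{loss}(A_i,B_i)\le\epsilon\Delta. \tag{1}$$

The gain is subadditive, and a family has at most $k$ swaps. Hence (1) holds whenever no $t$-swap reduces the cost by more than $\epsilon\Delta/k$.

We need three tools. The second is a known form of the Rödl nibble [19, 22]. We prove it in the form that we use.

**Lemma 1** [10]. *In time $nd(k/\epsilon)^{O(1)}$ one can compute a weighted set of $(k/\epsilon)^{O(1)}$ points that, with probability at least 0.99, preserves the cost of every set of at most $k$ centers within a factor $1\pm\epsilon$.*

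**Lemma 2.** *For every $r\ge1$ and $\varphi\in(0,1/2)$ there is $\delta_0>0$ with the following property. Let $x$ be a fractional matching in an $r$-uniform hypergraph, in which any two vertices lie together in edges of total weight at most $\delta_0$. For fixed $r$ and $\varphi$, a random matching can be drawn in expected polynomial time such that:*

- *each edge $e$ is chosen with probability between $(1-2\varphi)x_e$ and $x_e$;*
- *distinct edges $e,e'$ are both chosen with probability at most $\varphi^{-2r}x_ex_{e'}$.*

**Lemma 3.** *Let $R$ be a set of points with caps $\kappa(p)\ge0$ and $\kappa(R)\le W$, where $W\ge1$. Let $w\ge1$ and $\eta\in(0,1)$. One can draw a list of $(2W)^{O_{w,\eta}(1)}$ functions on $R$ with the following property. For each fixed $o\in\mathbb R^d$ and $Q\subseteq R$ with $\kappa(Q)\le w$, with probability at least $1-\eta$ the list contains a function $\tilde g$ such that*
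$$\sum_{p\in Q}\big|\tilde g(p)-\min\{d(p,o),\kappa(p)\}\big|\le\eta .$$

## 3 Linear Time Algorithm for Multi-Swap Local Optimality

Our main result is the following.

**Theorem 1.** *With probability at least 0.9, Algorithm 1 returns $k$ centers in $F$ that are $(t,\epsilon)$-locally optimal over $F$. Its expected running time is*

1. *$f(t,\epsilon)\,(n+|F|)\,d\,k^{O(1)}$ if $F$ is a given finite set, such as $F=P$;*
2. *$f(t,\epsilon)\,d\,(nk^{O(1)}+k^{O(1/\epsilon^3)})$ if $F=\mathbb R^d$.*

*The constants in the exponents are absolute.*

---
**Algorithm 1** LocalOptimum

1. Replace $P$ by a coreset for $2k$ centers with accuracy $\epsilon/(100k)$.
2. If $F=\mathbb R^d$, replace $F$ by the means of all multisets of $\Theta(1/\epsilon^3)$ coreset points.
3. Run $k$-means++, and move each center to its nearest candidate.
4. Call Improve (Algorithm 2) with accuracy $\epsilon/4$. Accept its output if the cost drops by a factor $1-1/(fk)$. Add arbitrary candidates whenever fewer than $k$ centers are open.
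5. Repeat step 4 until $fk^2$ consecutive calls are rejected, and return the solution.

---

Theorem 1 rests on the following guarantee for one call.

**Theorem 2.** *Let $P$ have $n_0$ distinct weighted points, and let $F$ be finite. Improve runs in expected time $f\,|F|\,d\,(n_0+k)^{O(1)}$. If $C\subseteq F$ has $k$ centers and is not $(t,\epsilon)$-locally optimal, then with probability at least $1/(fk)$ it returns at most $k$ candidates of cost at most $(1-1/(fk))\Delta$.*

### 3.1 Analysis

We describe Improve together with its analysis. Omitted proofs are in Appendix A. Assume that $C$ violates (1), and set
$$\theta=\frac{\epsilon}{100},\quad \tau=\Big(\frac{\theta}{8t}\Big)^2,\quad \beta=\frac{\theta}{200t},\quad \eta=\frac{\theta}{10(t+1)^4},\quad J=\frac1\theta .$$

**Witnesses.** A *scale* is a number $s=2^{1-i}\Delta$, for an integer $i\ge0$, with $s\ge\epsilon\Delta/(4k)$. There are $\Lambda=O(\log(k/\epsilon))$ scales. A quantity is *mild* if it is at most $(2\Lambda)^{f}$. Since $(\ln k)^a\le a^ak$ for $a\ge1$, every mild quantity is at most $fk$.

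**Lemma 4.** *After all squared distances are divided by a suitable scale, there are between $\epsilon\Delta/(4\Lambda)$ and $4\Delta$ triples $(A,B,Q)$, called witnesses, with the following properties. Each $(A,B)$ is a $t$-swap. The sets $A$ are pairwise disjoint, and so are the sets $Q\subseteq P$. Moreover,*
$$\mu(Q)+\mu(P_A)\le1,\qquad \nu(P_A)\le1,\qquad \sum_{p\in Q}(\mu(p)-d(p,B))-\mathrm{loss}(A,B)\ge12\theta .$$
*Either some single swap reduces the cost by at least 1, or $\mathrm{gain}(\{o\})\le9$ for every $o\in B$ of every witness.*

The algorithm tries all single swaps and all scales. We therefore work in the units of Lemma 4, assume its second alternative, and keep only candidates with $\mathrm{gain}(\{o\})\le9$. Witnesses are used only in the analysis.

**Nodes and territories.** A center $c$ is *small* if $\mu(P_c)\le\tau$, and *big* if $\tau<\mu(P_c)\le1$. There are at most $N=\lceil\Delta/\tau\rceil$ big centers. For a big center $c$ and $p\in P_c$, let
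$$\rho_c=16/|P_c|,\qquad \kappa(p)=2\mu(p)+2\rho_c .$$
Then $\kappa(P_c)\le34$. If some open center $o$ has $d(c,o)\le\rho_c$, every $p\in P_c$ pays at most $\kappa(p)$.

Each big center points to its $t$ nearest other big centers, or to all of them if there are fewer. A *hub* is a big center of in-degree greater than $16t\Lambda/(\epsilon\tau)$. The *nodes* are the big centers that are not hubs, together with $N$ dummy nodes whose clusters are empty. Give each witness its own dummy. The nodes of a witness are this dummy and the big centers in $A$.

The algorithm maintains a graph $G$ on the nodes and a *territory* $R(c)\subseteq P$ for each node. Initially, $G$ consists of the pointers between nodes, made undirected, and $R(c)=P_c$. Both only grow. For a set $a$ of nodes, let $R(a)=\bigcup_{c\in a}R(c)$.

**Labels.** Each center of $C$ independently receives label 0 with probability $1-\beta$, and each label in $[t]$ with probability $\beta/t$. Dummies have label $*$. The set $C_0$ of centers with label 0 will never be removed. Fix an order on the sets $A$ and $B$ of each witness. A witness is *well labeled* if:

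- (L1) the $i$-th center of $A$ has label $i$, for every $i$;
- (L2) for every $c\in A$, its nearest center in $C\setminus A$, if there is one, lies in $C_0$;
- (L3) among the points in big clusters of $A$, those that the swap sends to $C\setminus(A\cup C_0)$ have total cap $\kappa$ at most $\theta$.

**Lemma 5.** *Let $q=\frac12(\beta/t)^t$. With probability at least $q/2$, at least $\epsilon\tau qN/(32\Lambda)$ witnesses are well labeled and contain no hub.*

From now on we consider only these witnesses.

**Patterns and pieces.** A *pattern* consists of:

- a size $t'\le t$ and a set of *small labels* in $[t']$;
- a partition of the other labels in $[t']\cup\{*\}$ into *classes* $1,\dots,r$, where $r\le t+1$;
- a map $\mathrm{att}$ from labels $[t']$ to *colors* $[t']$;
- a map $\mathrm{lead}$ from colors to classes.

Colors stand for incoming centers. Let $\Pi\le f$ be the number of patterns, and let $M=\epsilon\tau qN/(64\Lambda\Pi)$.

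The algorithm has $H=\lceil8((t+1)^2+(t+1)/\eta)\rceil$ phases. Let $G_h$ and $R_h$ be the graph and the territories at the start of phase $h$. For every connected set $a$ of at most $t+1$ nodes of $G_h$, apply Lemma 3 to $R_h(a)$ with $w=35t$. Use the cap $\kappa_a$ that equals $\kappa$ on $P_a$ and $\mu$ elsewhere.

Fix a pattern. A *piece* of class $i$ is a pair $\sigma=(a,\chi)$. The set $a$ is connected in $G_h$ and consists of one node of each label in class $i$. The map $\chi:R_h(a)\to[t']$ has the form $\chi(p)=\arg\min_j\tilde g_j(p)$, for functions $\tilde g_1,\dots,\tilde g_{t'}$ in the list of $a$.

**Links.** A *link* $e$ consists of a color $j$, a candidate $o_e$, one piece $(a_i,\chi_i)$ of each class $i$, and one small center of each small label $\ell$ with $\mathrm{att}(\ell)=j$. With $X=C_0\cup\{o_e\}$, its loss is
$$\lambda(e)=\sum_i\sum_{p\in P_{a_i}:\,\chi_i(p)=j}\big(\min\{\kappa(p),d(p,X)\}-\mu(p)\big)_+\;+\sum_{\text{small }c\in e}\ \sum_{p\in P_c}\big(d(p,X)-\mu(p)\big)_+ .$$
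We admit only links that satisfy three conditions:

- (A1) No edge of the current graph $G$ joins two different sets $a_i$.
- (A2) Each small center contributes at most 2 to $\lambda(e)$.
- (A3) Let $c\in a_i$ be a big center whose label $\ell$ has $\mathrm{att}(\ell)=j$. Then either $d(c,C_0)\le\rho_c$, or both $i=\mathrm{lead}(j)$ and $d(c,o_e)\le\rho_c$.

To measure savings, split each point into $J$ *levels* $\omega=(p,i)$, $i\in[J]$. The mass $\mu(\omega)$ is a $1/J$ share of the weighted cost of $p$. A candidate $o$ covers the levels
$$S(o)=\{(p,i):d(p,o)\le(1-i/J)\mu(p)\},$$
whose total mass is at most 9.

A piece $(a,\chi)$ *blocks* every point of the current territory $R(a)$ for color $j$, except the points $p\in R_h(a)$ with $\chi(p)=j$. Let $b_e(p)$ be the number of pieces of $e$ that block $p$ for the color of $e$.

**The linear program.** The variables are $x_e\ge0$, $z_\sigma\ge0$ and $u_\omega\in\mathbb R$. Maximize $\sum_\omega\mu(\omega)u_\omega-\sum_e\lambda(e)x_e$ subject to
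$$\sum_{e\ni\sigma\text{ of color }j}x_e=z_\sigma\quad\text{for all }\sigma,j,\qquad\qquad\sum_{\sigma\text{ of class }i}z_\sigma=M\quad\text{for all }i,$$
$$\sum_{\sigma\ni c}z_\sigma\le1\quad\text{for nodes }c,\qquad\qquad\sum_{e\ni c}x_e\le1\quad\text{for small }c,$$
$$u_\omega\le1,\qquad u_\omega\le\sum_{e:\,\omega\in S(o_e)}(1-b_e(p))\,x_e\qquad\text{for all }\omega=(p,i).$$
A *round* solves this program to additive accuracy $\theta M$. The round *succeeds* if it finds a solution of value at least $6\theta M$.

After a successful round, we divide the levels among the links. For $\omega=(p,i)$, consider the links with $\omega\in S(o_e)$ and $b_e(p)=0$, and let $L(\omega)$ be their total weight. Each of them *claims* the share $\alpha_e(\omega)=1/\max\{1,L(\omega)\}$. Other links claim nothing. Let $\mathrm{val}(e)=\sum_\omega\mu(\omega)\alpha_e(\omega)-\lambda(e)$. Since $u_\omega\le\min\{1,L(\omega)\}$, we have
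$$\sum_ex_e\alpha_e(\omega)\le1,\qquad\sum_\omega\mu(\omega)\alpha_e(\omega)\le9,\qquad\sum_ex_e\,\mathrm{val}(e)\ge6\theta M. \tag{2}$$

Let $D\ge1$ be the least integer such that every pattern has at most $DM$ pieces in this phase. Set $\delta=1/(fD^{2t+2})$, for a sufficiently large integer $f$. A successful round ends with three updates:

- (U1) Join nodes $c,c'$ if the links containing them in different pieces have total weight at least $\delta$.
- (U2) Add $p$ to $R(c)$ if $\sum_{e\ni c}x_e\alpha_e(\omega)\ge\delta$ for some level $\omega$ of $p$.
- (U3) Join nodes $c,c'$ if $\mu(R(c)\cap R(c'))>\eta$.

---
**Algorithm 2** Improve

1. Record the result of the best single swap.
2. For each scale, build the nodes, $G$ and $R$, draw the labels, and run phases $h=1,\dots,H$. In each phase:
   1. Draw the lists for $G_h$ and $R_h$.
   2. For each pattern, run up to $1/\delta$ rounds, stopping at the first failure.
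   3. Whenever all $1/\delta$ rounds of a pattern succeed, apply (R1)–(R4) below to their average and record the result.
3. Return the cheapest recorded solution.

---

**Lemma 6.** *Throughout the algorithm, the degrees of $G$, the masses $\mu(R(c))$, the number of pieces containing a node, $D$ and $1/\delta$ are mild. A round takes time $f|F|d(n_0+k)^{O(1)}$.*

The updates forbid more and more solutions. The next lemma shows that they cannot keep forbidding the witnesses.

**Lemma 7.** *Given the event of Lemma 5, with probability at least $1/2$ there are a phase and a pattern for which all $1/\delta$ rounds succeed.*

Fix such a phase $h$ and such a pattern. Let $(x,z)$ be the average of the solutions. Links from different rounds are treated as distinct and keep their claims. The constraints on $x$ and $z$, and the inequalities (2), still hold.

**Lemma 8.** *Two pieces of different classes lie together in links of total weight at most $(t+1)\delta$. If $\sigma=(a,\chi)$ and $\omega$ is a level of a point outside $R_h(a)$, then $\sum_{e\ni\sigma}x_e\alpha_e(\omega)\le2\delta$.*

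*Proof.* In one round, the two quantities are at most $t$ and 1, respectively. Once the first reaches $\delta$, (U1) and (A1) make it zero in all later rounds. Once the second reaches $\delta$, (U2) makes $\sigma$ block the point for all colors. Averaging over the $1/\delta$ rounds gives both bounds. ∎

**Rounding.** Let $\varphi=\theta/(c_0t^6)$ for a large absolute constant $c_0$. Let $\gamma=\varphi^{2t+3}$ and $\zeta=\varphi/D$.

- (R1) Select each piece with $z_\sigma\ge\zeta$ independently with probability $\gamma z_\sigma$. If all pieces of $e$ are selected, let $x'_e=\gamma x_e/\prod_{\sigma\in e}(\gamma z_\sigma)$. Otherwise let $x'_e=0$.
- (R2) Treat each color independently. Delete its links at pieces whose $x'$-degree in that color exceeds $1+\varphi$. Divide the remaining weights by $1+\varphi$, and apply Lemma 2 with pieces as vertices. Call the links of the matching *accepted*.
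- (R3) A selected piece is *bad* if it is unmatched in some color, shares a node with another selected piece, or lies in an accepted link that shares a small center with another accepted link. Discard the bad pieces. Then discard as few others as possible to make all classes equally large.
- (R4) *Keep* an accepted link of color $j$ if its piece of class $\mathrm{lead}(j)$ survives. Remove from $C$ the big centers of surviving pieces and the small centers of kept links. Open the candidates of kept links.

**Lemma 9.** *The resulting solution has at most $k$ centers, and its expected cost is at most $\Delta-\theta\gamma M$.*

*Proof of Theorem 2.* If a single swap gains one unit at the scale of Lemma 4, it gains at least an $\epsilon/(4k)$ fraction of the cost. Otherwise, by Lemmas 5 and 7, a rounding is performed with probability at least $1/f$. Its cost reduction is at most $\Delta$ and has expectation at least $\theta\gamma M\ge\Delta/(f\Lambda)$. So the reduction is at least $\Delta/(2f\Lambda)$ with probability at least $1/(2f\Lambda)$. By Lemma 6, the number of rounds is mild, and the time bound follows. ∎

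**Running Time Analysis.** The coreset has $(k/\epsilon)^{O(1)}$ points, so a call of Improve takes time $f|F|dk^{O(1)}$. Moving a center $c$ to its nearest candidate leaves it within distance $2\|p-c\|+\|p-o\|$ of $p$, for every $o\in F$. By [4], the initial solution is therefore an $O(\log k)$-approximation over $F$ in expectation. Hence Algorithm 1 makes $fk^{O(1)}$ calls in expectation. When $F=\mathbb R^d$, step 2 creates $fk^{O(1/\epsilon^3)}$ candidates. This gives both time bounds of Theorem 1. Correctness is proved in Appendix A.

### 3.2 Scope of the Guarantee

Definition 1 is strong enough for the analysis of Kanungo et al. [20].

**Corollary 1.** *For $t\ge2$, a solution that is $(t,\epsilon)$-locally optimal over $\mathbb R^d$ is a $(9+O(\epsilon+1/t))$-approximation.*

Two natural strengthenings of Theorem 1 are ruled out by known hardness results. For randomized algorithms, the assumptions below are taken in their randomized forms.

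**Proposition 1.**

1. *Unless FPT = W[1], no algorithm with running time $g(t)\,\mathrm{poly}(n,d,|F|)$, for any computable $g$, finds $k$ centers in a given set $F\subset\mathbb R^d$ whose cost no $t$-swap reduces by more than a $1/(100k)$ fraction.*
2. *Under Gap-ETH, no algorithm with running time $g(t)\,\mathrm{poly}(n,|F|)$ finds a $(t,1/4)$-locally optimal solution in general metric spaces.*

The threshold in part 1 is the acceptance threshold used in [16].

## 4 Conclusion

For Euclidean $k$-means, $t$-swap local optimality in the sense of Definition 1 can be reached in time linear in the data size, with an exponent of $k$ independent of $t$. The algorithm recombines pieces of many swaps into one exchange. Its dependence on $t$ and $\epsilon$ is far too large for practical use, and we report no experiments. It remains open whether that dependence can be made singly exponential, and whether the dependence on $k$ can be made linear for data-point centers.

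## References

[1] N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.

[2] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.

[3] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.

[4] D. Arthur, S. Vassilvitskii. $k$-means++: the advantages of careful seeding. *SODA*, 2007.

[5] L. Beretta, V. Cohen-Addad, S. Lattanzi, N. Parotsidis. Multi-swap $k$-means++. *NeurIPS*, 2023.

[6] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. $k$-clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[7] V. Cohen-Addad. A fast approximation scheme for low-dimensional $k$-means. *SODA*, 2018.

[8] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. *ICALP*, 2019.

[9] V. Cohen-Addad, P. N. Klein, C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM J. Comput.*, 2019.

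[10] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021.

[11] V. Cohen-Addad, C. Schwiegelshohn. On the local structure of stable clustering instances. *FOCS*, 2017.

[12] Z. Friggstad, M. Rezapour, M. R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. *SIAM J. Comput.*, 2019.

[13] S. Gaspers, E. J. Kim, S. Ordyniak, S. Saurabh, S. Szeider. Don't be strict in local search! *AAAI*, 2012.

[14] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] J. Guo, R. Niedermeier, S. Wernicke. Parameterized complexity of vertex cover variants. *Theory Comput. Syst.*, 2007.

[16] J. Huang, Q. Feng, Z. Huang, J. Xu, J. Wang. Linear time algorithms for $k$-means with multi-swap local search. *NeurIPS*, 2023.

[17] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

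[18] S. H.-C. Jiang, Y. Jin, J. Lou, P. Lu. Local search for clustering in almost-linear time. arXiv:2504.03513, 2025.

[19] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Struct. Algorithms*, 1996.

[20] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, A. Y. Wu. A local search approximation algorithm for $k$-means clustering. *Comput. Geom.*, 2004.

[21] S. Lattanzi, C. Sohler. A better $k$-means++ algorithm via local search. *ICML*, 2019.

[22] J. Spencer. Asymptotic packing via a branching process. *Random Struct. Algorithms*, 1995.

[23] M. Sviridenko, J. Ward. Large neighborhood local search for the maximum set packing problem. *ICALP*, 2013.

## A Missing Proofs

### Proof of Lemma 2

Let $y_v\le1$ be the fractional degree of $v$. At time $s\in[0,1-\varphi]$, edge $e$ arrives at Poisson rate $x_e/\prod_{v\in e}(1-sy_v)$. An arriving edge is chosen if all its vertices are free.

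First consider the tree model, in which every arrival at a vertex uses fresh, independent copies of its other vertices. The probability $q_v(s)$ that a copy of $v$ is free satisfies
$$q_v'=-\sum_{e\ni v}x_e\prod_{u\in e}\frac{q_u}{1-sy_u},\qquad q_v(0)=1 .$$
The unique solution is $q_v(s)=1-sy_v$.

To decide whether all vertices of $e$ are free at time $s$, explore the earlier arrivals at these vertices recursively. The arrival rate at a vertex is at most $\varphi^{-r}$, and times decrease along every branch. So the tree exploration discovers at most $K=r\exp(r\varphi^{-r})$ vertices in expectation. It discovers more than $K'=2K\varphi^{-r-1}$ with probability at most $\varphi^{r+1}/2$.

Reveal arrivals one at a time. The real and tree explorations can be coupled until, in one of them, a new arrival contains two vertices that were already discovered. While at most $K'$ vertices are known, this has probability $O(K'^2\delta_0\varphi^{-r})$. That is at most $\varphi^{r+1}/2$ for small $\delta_0$.

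Since $\prod_{v\in e}(1-sy_v)\ge\varphi^r$, the real probability that $e$ is free at time $s$ is $(1\pm\varphi)\prod_{v\in e}(1-sy_v)$. Integrating against the arrival rate shows that $e$ is chosen with probability $(1-\varphi)(1\pm\varphi)x_e$. Finally, distinct edges arrive independently, and $e$ arrives with probability at most $\varphi^{-r}x_e$. ∎

### Proof of Lemma 3

Let $\xi=\eta/(8w)$, $\ell=\lceil12/(\eta\xi^2)\rceil$ and $r_p=\sqrt{\kappa(p)}$. Draw $\lceil6\ell W/\eta^2\rceil$ points of $R$ independently, in proportion to their weighted caps. For a sample $q$, let
$$Y=\{p\in R:\ r_p\ge r_q,\ \|p-q\|\le2r_p\}.$$
Put $v_p=(p-q)/r_p$ for $p\in Y$, and $v_p=0$ otherwise.

The list contains $\kappa$. It also contains one function for each choice of a sample $q$, at most $\ell$ further samples, a point $\tilde u$ in a $\xi$-net of the unit ball of the span of their vectors $v$, and a multiple $b\in[0,1]$ of $\xi$. This function equals $\kappa$ outside $Y$. On $Y$ it equals
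$$d(p,q)-2r_pr_q\langle v_p,\tilde u\rangle+r_q^2b,$$
clipped to $[0,\kappa(p)]$. The list has the stated size.

If $\kappa(Q)\le\eta$, the function $\kappa$ works. Otherwise, let $\pi$ be the sampling distribution conditioned on $Q$. The samples that fall in $Q$ are independent draws from $\pi$. Except with probability $\eta/3$, there are at least $2\ell$ of them.

Let $Q'=\{p\in Q:d(p,o)<\kappa(p)\}$. If $\pi(Q')\le\xi$, then $\kappa$ works again. Otherwise, let $r$ be minimal with $\pi\{p\in Q':r_p\le r\}\ge\xi$. Except with probability $e^{-\xi\ell}\le\eta/3$, one of the first $\ell$ draws is a point $q\in Q'$ with $r_q\le r$. The triangle inequality then gives $\pi(Q'\setminus Y)\le\xi$. With $u=(o-q)/r_q$, we have $\|u\|\le1$ and
$$d(p,o)=d(p,q)-2r_pr_q\langle v_p,u\rangle+r_q^2\|u\|^2\qquad(p\in Y).$$

Consider the next $\ell$ draws. Let $u_i$ be the projection of $u$ onto the span of the first $i$ of their vectors. The $(i+1)$-st vector $v$ satisfies
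$$|\langle v,u-u_i\rangle|=|\langle v,u_{i+1}-u_i\rangle|\le2\|u_{i+1}-u_i\| .$$
Also $\sum_i\|u_{i+1}-u_i\|^2\le1$. Hence $\sum_{i<\ell}\mathbb E_{p\sim\pi}\langle v_p,u-u_i\rangle^2$ has expectation at most 4. Except with probability $4/(\ell\xi^2)\le\eta/3$, one of its terms is at most $\xi^2$.

For that index, choose $\tilde u$ within $\xi$ of $u_i$, and $b$ within $\xi$ of $\|u\|^2$. The error at $p\in Y$ is at most $\kappa(p)(2|\langle v_p,u-\tilde u\rangle|+\xi)$. So the total error is at most $7\xi\kappa(Q)$ on $Q\cap Y$, and at most $\xi\kappa(Q)$ on $Q\setminus Y$. The sum is at most $\eta$. ∎

### Proof of Lemma 4

Take a family that violates (1). Assign every point with $d(p,\bigcup_iB_i)<\mu(p)$ to one swap that contains its nearest new center. Let $Q_i$ be the set assigned to swap $i$, and put
$$v_i=\sum_{p\in Q_i}(\mu(p)-d(p,B_i))-\mathrm{loss}(A_i,B_i),\qquad s_i=\mu(Q_i)+\mu(P_{A_i}).$$
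Then $\sum v_i>\epsilon\Delta$, $\sum s_i\le2\Delta$ and $v_i\le s_i$.

Discard the swaps with $v_i<\epsilon s_i/4$ or $s_i<\epsilon\Delta/(4k)$. The remaining swaps have $\sum s_i\ge\sum v_i\ge\epsilon\Delta/4$. For some scale $s$, the number of them with $s/2<s_i\le s$ is therefore at least $\epsilon\Delta/(4\Lambda s)$. It is at most $4\Delta/s$. After division by $s$, each has $v_i\ge\epsilon/8\ge12\theta$. Since $v_i>0$, its loss is at most $\mu(Q_i)$, so $\nu(P_{A_i})\le s_i\le1$.

Now fix a witness and $o\in B$. For each $o'\in B\setminus\{o\}$, mark one nearest center in $C$. Some $c\in A$ is unmarked. Swap $c$ for $o$, and consider $p\in P_c$. Either its center in the witness is still available, or that center is some $o'\in B\setminus\{o\}$. In the second case, the marked center of $o'$ is within distance $2\sqrt{\nu(p)}+\sqrt{\mu(p)}$ of $p$. By Cauchy–Schwarz, the loss of this single swap is at most
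$$4\nu(P_c)+4\sqrt{\nu(P_c)\mu(P_c)}\le8 .$$
If $\mathrm{gain}(\{o\})>9$, it reduces the cost by more than 1. ∎

### Proof of Lemma 5

In the rescaled units, $\Delta\ge1/2$, so $N\le2\Delta/\tau$. There are thus at least $\epsilon\tau N/(8\Lambda)$ witnesses. There are at most $tN$ pointers, and hence at most $\epsilon\tau N/(16\Lambda)$ hubs. So at least $\epsilon\tau N/(16\Lambda)$ witnesses contain no hub.

Condition (L1) holds with probability at least $(\beta/t)^t$, and it is independent of the labels outside $A$. Condition (L2) fails with probability at most $t\beta$. By Markov's inequality, (L3) fails with probability at most $34t\beta/\theta=0.17$. Each witness is therefore well labeled with probability at least $q$. It follows that, with probability at least $q/2$, the well-labeled fraction is at least $q/2$. ∎

### Proof of Lemma 6

The links through a node have total weight at most $t$. Together with (2), this bounds the effect of one round:

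- (U1) adds at most $t^2/\delta$ edges at each node.
- (U2) adds mass at most $9tJ/\delta$ to each territory.
- (U2) puts each point into at most $(t+1)J/\delta$ new territories.

If territories have mass at most $W$, and each point lies in at most $W'$ of them, then (U3) contributes at most $WW'/\eta$ to each degree.

Suppose that the degrees, $W$ and $W'$ are mild at the start of a phase. This is true initially. Each node then lies in a mild number of connected sets of size at most $t+1$. By Lemma 3, it lies in a mild number of pieces. Since $N/M=f\Lambda$, the numbers $D$ and $1/\delta$ are mild. The phase has at most $\Pi/\delta$ rounds, so the degrees, $W$ and $W'$ remain mild. There are only $H\le f$ phases, which proves the first claim.

The program has $f(n_0+k)^{O(1)}$ constraints. We may always set $u_\omega$ to the smaller of its two upper bounds, so that $|u_\omega|\le t^2M$. Round the masses $\mu(\omega)$, and the contribution of each piece and small center to $\lambda(e)$, to precision $1/(f(n_0+k)^{O(1)})$. This changes every objective value by at most $\theta M/2$. By the ellipsoid method [14], it remains to find a link of maximum reduced profit for given dual prices.

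Enumerate the color and the candidate. The reduced profit is then a constant plus one term for each piece and each small center. Conditions (A2) and (A3) restrict these choices separately. Only (A1) couples them, and each piece conflicts with at most a mild number $D'$ of others.

In each class, retain the best $rD'+1$ pieces that satisfy (A3). If a link uses another piece, one of the retained pieces can replace it without creating a conflict or lowering the profit. So it suffices to try $(rD'+1)^r$ combinations, which is mild. The ellipsoid method returns a solution with $f(n_0+k)^{O(1)}$ links, and the time bound follows. ∎

### Proof of Lemma 7

**Choice of the phase.** Call a witness *quiet* in phase $h$ if no edge between its nodes is added during the phase, and
$$\mu\big(Q\cap(R_{h+1}(c)\setminus R_h(c))\big)\le\eta$$
for each of its nodes $c$. A witness has at most $t+1$ nodes, and $\mu(Q)\le1$. So it is quiet in all but $H/8$ phases.

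Let $a_1,\dots,a_r$ be the components of the graph that $G_h$ induces on its nodes. Call the witness *well sampled* if, for each $a_i$ and each $o\in B$, Lemma 3 succeeds on the set $R_h(a_i)\cap(Q\cup P_{a_i})$. This set has total cap at most $35t$, and it is determined before the lists are drawn. The failure probability is therefore at most $t(t+1)\eta\le1/8$.

With probability at least $1/2$, at most a quarter of the pairs of a witness and a phase are not well sampled. Then in some phase $h$, at least half of the witnesses are both quiet and well sampled. Fix this phase.

**Choice of the pattern.** Each such witness, with $B=\{o_1,\dots,o_{t'}\}$, defines a pattern as follows.

- The small labels are those of its small centers. The classes are the label sets of $a_1,\dots,a_r$.
- For $c\in A$, let $c^+$ be its nearest center in $(C\setminus A)\cup B$. If $c^+=o_j$, let $\mathrm{att}$ map the label of $c$ to $j$. Otherwise map it to 1. In that case $c^+\in C_0$, by (L2).
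- Let $\mathrm{lead}(j)$ be the class of the big center of $A$ nearest to $o_j$. If $A$ has no big center, use the class of the dummy.

At least $M$ witnesses share a pattern. Fix it, and consider any of its rounds. Each of these witnesses gives pieces $(a_i,\chi_i)$, built from the listed approximations of $g_j=\min\{d(\cdot,o_j),\kappa_{a_i}\}$. It also gives links $e_1,\dots,e_{t'}$ with candidates $o_1,\dots,o_{t'}$. By the definition of $\chi_i$,
$$g_{\chi_i(p)}(p)\le\min_jg_j(p)+\sum_j|\tilde g_j(p)-g_j(p)|. \tag{3}$$

**Admissibility.** Condition (A1) holds because the witness is quiet.

For a small $c\in A$ and $p\in P_c$, we have $\|p-c^+\|\le2\sqrt{\mu(p)}+\sqrt{\nu(p)}$. So the contribution of $c$ exceeds its true loss by at most $4\sqrt\tau+4\tau\le\theta/t$. The true loss is at most 1, which gives (A2).

For a big $c\in A$, square and sum the inequality $\|c-c^+\|\le\sqrt{\mu(p)}+\sqrt{\nu(p)}$ over $P_c$. This yields $d(c,c^+)\le4/|P_c|$. Condition (A3) follows, unless $c^+=o_j$ and $c$ is outside class $\mathrm{lead}(j)$.

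In that case, let $c^*$ be the big center of $A$ nearest to $o_j$. Then $\|c-c^*\|\le2\|c-o_j\|$. The centers $c$ and $c^*$ lie in different components, so $c$ points to $t$ other big centers that are no farther than $c^*$. One of them is outside $A$. By (L2), $d(c,C_0)\le4d(c,o_j)\le\rho_c$, so (A3) holds.

**Losses.** Compare $\sum_j\lambda(e_j)$ with $\mathrm{loss}(A,B)$. Small centers add at most $\theta$. The errors in (3) add at most $t(t+1)\eta\le\theta$. Finally, $\min\{\kappa(p),d(p,C_0\cup B)\}\le\nu(p)$ for all points in big clusters of $A$ except those in (L3), which add at most $\theta$. Hence
$$\sum_j\lambda(e_j)\le\mathrm{loss}(A,B)+3\theta .$$

**Savings.** Let $O$ be the set of points in two or more of the current territories $R(a_i)$. By (U3) and quietness, $\mu(O)\le(t+1)^2\eta$. Set aside the points of $Q$ that lie in $O$, or in $R(c)\setminus R_h(c)$ for a node $c$ of the witness. Their mass is at most $2(t+1)^2\eta$.

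Any other $p\in Q$ is of one of two kinds. If it lies in no $R(a_i)$, it is unblocked for every color. Otherwise it lies in exactly one, belongs to $R_h(a_i)$, and is unblocked for color $\chi_i(p)$. Now use (3) and $\kappa_{a_i}\ge\mu$. The levels of $Q$ that are covered by a link $e_j$ with $b_{e_j}(p)=0$ have mass at least
$$\sum_{p\in Q}(\mu(p)-d(p,B))-\frac1J-3(t+1)^2\eta .$$
The coefficient $1-b_{e_j}(p)$ is negative only on $O$. Weighted by level masses, these negative coefficients sum to at least $-t^2\mu(O)$ over the links of the witness. All errors in this paragraph total at most $2\theta$.

**The solution.** Give the pieces and links of all these witnesses a common weight $y\le1$, chosen so that each class has weight $M$. Start with $u_\omega=y$ on the levels just counted, and $u_\omega=0$ elsewhere. Then add the negative terms of the constraint for $\omega$. The sets $A$, the dummies and the sets $Q$ are disjoint, so this solution is feasible. Its value is at least $(12\theta-3\theta-2\theta)M=7\theta M$. Thus every round succeeds. ∎

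### Proof of Lemma 9

**Number of centers.** Suppose that $m'$ pieces survive in each class. Each is matched in every color, so exactly $m'$ links of each color are kept. At most $t'm'$ centers are opened. By (R3), exactly $m'$ distinct centers of each label in $[t']$ are removed. So at most $k$ centers remain open.

**A deterministic cost bound.** Let $c$ be a removed big center, and let $j$ be the color to which $\mathrm{att}$ maps its label. Its piece lies in an accepted link of color $j$. By (A3), either $d(c,C_0)\le\rho_c$, or this link is kept and $d(c,o_e)\le\rho_c$. Thus each $p\in P_c$ pays at most $\kappa(p)$.

Let $Z$ be the number of accepted links that are not kept. The points whose cost rises lose at most $\sum_{e\text{ kept}}\lambda(e)+34tZ$ in total. The other points save at least the mass of the levels covered by opened candidates. For numbers $\alpha_e\in[0,1]$, we have $\sum_e\alpha_e-\sum_{\{e,e'\}}\alpha_e\alpha_{e'}\le1$, where the second sum is over pairs of distinct indices. The cost reduction is therefore at least
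$$\sum_{e\text{ accepted}}\mathrm{val}(e)-V-(34t+9)Z, \tag{4}$$
where
$$V=\sum_\omega\mu(\omega)\sum_{\{e,e'\}\text{ accepted}}\alpha_e(\omega)\alpha_{e'}(\omega).$$
Let $m=\gamma M$. We bound the expectation of each term of (4). Every requirement on $\delta$ below has the form $\delta\le1/(fD^{2t+2})$, and so holds by its definition.

**Accepted links.** If all pieces of $e$ have $z_\sigma\ge\zeta$, then $\mathbb E x'_e=\gamma x_e$. The other links have weight at most $\zeta DM=\varphi M$ in each color. We always have $x'_e\le(\gamma\zeta)^{-r}x_e$. So Lemma 8 gives the codegree condition of Lemma 2.

Condition on the selection of $\sigma$, and let $Y$ be its $x'$-degree in one color. Then $\mathbb EY\le1$. Two terms of $Y$ are independent unless their links share another piece. By Lemma 8,
$$\mathrm{Var}\,Y\le(t+1)^2\delta(\gamma\zeta)^{-2r}\le\varphi^3/2 .$$
Hence $\mathbb E[Y\,\mathbf 1_{Y>1+\varphi}]\le2\,\mathrm{Var}\,Y/\varphi^2\le\varphi$. The deletion in (R2) thus removes expected weight at most $r\varphi m$ per color.

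By Lemma 2, each link is accepted with probability at most $\gamma x_e$. Each color has at least $(1-(t+5)\varphi)m$ accepted links in expectation. Using (2) and $\mathrm{val}(e)\le9$, we get
$$\mathbb E\sum_{e\text{ accepted}}\mathrm{val}(e)\ge6\theta m-O(t^2\varphi m).$$

**Overlapping claims.** Consider two distinct links.

- If they have no common piece, both are accepted with probability at most $\varphi^{-2r}\gamma^2x_ex_{e'}\le\varphi\gamma x_ex_{e'}$. By (2), such pairs contribute at most $9t\varphi m$ to $\mathbb EV$.
- If they share a piece $(a,\chi)$, both can be accepted only when their colors differ. The probability is at most $(\gamma\zeta)^{-2r}x_ex_{e'}$. A point claimed by both lies outside $R_h(a)$, since $\chi$ allows only one color there. By Lemma 8, such pairs contribute at most $(\gamma\zeta)^{-2r}\cdot9tM\cdot2r\delta\le\varphi m$.

Thus $\mathbb EV=O(t\varphi m)$.

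**Discarded pieces.** Each class has at most $m$ selected pieces in expectation. So the expected number of selected pieces that are unmatched in some color is $O(t^3\varphi m)$. The load constraints bound the expected number of selected pairs that share a node by $(t+1)\gamma m$. Accepted links that share a small center have the same color, and hence no common piece. The expected number of such pairs is at most $t\varphi m$. Altogether, there are $O(t^3\varphi m)$ bad pieces in expectation.

If $r=1$, no further piece is discarded. If $r\ge2$, sum the first bound of Lemma 8 over all pairs of pieces from two classes. This gives $M\le(DM)^2(t+1)\delta$, and hence $m\ge\varphi^{-2}$. The number $n_i$ of selected pieces of class $i$ then satisfies
$$\mathbb E|n_i-m|\le\varphi m+\sqrt m\le2\varphi m .$$
So (R3) discards $O(t^4\varphi m)$ pieces in expectation. Each leads at most $t$ accepted links, which gives $\mathbb EZ=O(t^5\varphi m)$.

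The expectation of (4) is at least $(6\theta-O(t^6\varphi))m$. This is at least $\theta m$ when $c_0$ is large enough. ∎

### Proof of Theorem 1

The running time was bounded in Section 3.1. Except with probability 0.02, the coreset is valid and the initial ratio is $O(\log k)$. Then at most $fk^2$ calls are accepted. Choose the function $f$ in step 5 large enough. By Theorem 2 and a union bound, except with probability 0.01, the output is $(t,\epsilon/4)$-locally optimal on the coreset over the finite candidate set.

**Arbitrary centers.** Let $F=\mathbb R^d$. We show that the output is $(t,\epsilon/2)$-locally optimal on the coreset. Suppose that a family violates this. Define $Q_i$ and $v_i$ as in the proof of Lemma 4, and keep only the swaps with $v_i>0$. For $o\in B_i$, let $T$ be the set of points of $Q_i\cup P_{A_i}$ that swap $i$ sends to $o$. Define
$$\psi(y)=\sum_{p\in T\cap Q_i}d(p,y)+\sum_{p\in T\setminus Q_i}\max\{d(p,y),\mu(p)\}.$$
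Replace each $o$ by a point $y$, and keep the assignment. The left side of (1) is then at least $\sum_iv_i-\sum_{i,o}(\psi(y)-\psi(o))$. Moreover,
$$\sum_{i,o}\psi(o)\le\sum_i\big(\mu(Q_i)+\mu(P_{A_i})+\mathrm{loss}(A_i,B_i)\big)\le3\Delta .$$

We may assume $T\ne\emptyset$. Let $\xi=\epsilon/48$, and let $y^*$ minimize the convex function $\psi(y)+\xi\Delta(T,\{y\})$. Since $\Delta(T,\{y\})\le\psi(y)$, we have
$$\psi(y^*)\le(1+\xi)\psi(o),\qquad\Delta(T,\{y^*\})\le\psi(o).$$
By the optimality condition, $y^*$ is a mean of $T$ in which each weight is multiplied by a number in $[\xi,1+\xi]$. Sample $\lceil2/\xi^3\rceil$ points with these weights, as in [17]. For some outcome, their mean $y$ satisfies $|T|\,d(y,y^*)\le\xi^2\psi(o)$. This mean is a candidate from step 2. By Cauchy–Schwarz,
$$\psi(y)\le\psi(y^*)+3\xi\psi(o)\le(1+4\xi)\psi(o).$$
Pad any set $B_i$ that has become smaller. We obtain a family over the finite candidate set whose value exceeds $\epsilon\Delta/2-12\xi\Delta=\epsilon\Delta/4$. This is a contradiction.

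**From the coreset to $P$.** In both cases, the output is $(t,\epsilon/2)$-locally optimal over $F$ on the coreset. Suppose that a family violates (1) on $P$. Each of its losses is at most $\Delta$. So the left side of (1) is a signed sum of at most $2k+2$ costs, each at most $2\Delta$ and each involving at most $2k$ centers. Passing to the coreset changes this sum by at most $0.08\epsilon\Delta$. The family would then violate $(t,\epsilon/2)$-local optimality on the coreset, a contradiction. ∎

### Proof of Corollary 1

Fix an optimal solution of cost $Opt$. Let $o_p$ be the optimal center of $p$, and let $\pi(o)$ be the center of $C$ nearest to $o$. For each $c\in C$ with $g=|\pi^{-1}(c)|\ge1$, reserve $g-1$ centers of $C$ outside the image of $\pi$. These reserved sets can be chosen disjoint.

If $g\le t$, swap $c$ and its reserved centers for $\pi^{-1}(c)$. If $g>t$, omit the center of $\pi^{-1}(c)$ whose optimal cluster has the least current cost. Swap each of the others for one reserved center. The omitted clusters have total current cost at most $\Delta/t$.

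A swap that does not open $o_p$ leaves $\pi(o_p)$ open. Also, $d(p,\pi(o_p))\ge\mu(p)$. Hence (1) gives
$$\epsilon\Delta\ge\Delta-Opt-\Delta/t-\sum_p\big(d(p,\pi(o_p))-\mu(p)\big).$$
Optimal centers are centroids, so
$$\sum_pd(p,\pi(o_p))=Opt+\sum_pd(o_p,\pi(o_p))\le Opt+(\sqrt{Opt}+\sqrt\Delta)^2 .$$
Thus $(1-\epsilon-1/t)\Delta\le3\,Opt+2\sqrt{Opt\cdot\Delta}$, which implies the claim. ∎

### Proof of Proposition 1

For part 1, we reduce from Partial Vertex Cover, which is W[1]-hard when parameterized by the number $t$ of chosen vertices [15]. Given a graph with $E\ge1$ edges, create a candidate $\mathbf e_v$ for each vertex and a point $\mathbf e_u+\mathbf e_v$ for each edge. An edge pays 1 if it is covered, and 3 otherwise. Add $E$ remote points that are also candidates, each at squared distance at least $100E$ from every other location. Let $k=t+E$.

Suppose that $C$ omits a remote point. Then it contains at least two vertex candidates. The most expensive remote point pays at least $\max\{100E,\Delta/(E+1)\}$. Swapping it in for a vertex candidate loses at most $2E$ on the edges, and so reduces the cost by at least $\Delta/(2k)$.

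A solution that meets the stopping rule therefore consists of all remote points and $t$ vertices, and has cost at most $3E$. If other $t$ vertices covered more edges, a $t$-swap would gain at least $2>3E/(100k)$. So the solution solves Partial Vertex Cover.

For part 2, take $t=k$. One swap can replace the whole solution, so a $(k,1/4)$-locally optimal solution is a $4/3$-approximation. Under Gap-ETH, metric $k$-means with a given candidate set has no approximation ratio below $1+8/e$ in time $g(k)\,\mathrm{poly}(n,|F|)$ [8]. ∎
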